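\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\lF}{\underline{F}}
\newcommand{\uF}{\overline{F}}
\newcommand{\ls}{\underline{s}}
\newcommand{\Rm}{R_{\max}}

\title{\bf Sharp Scenario Reduction for Robust Unrelated Parallel Machine Scheduling with Setup Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Min-max regret is a standard criterion for scheduling when durations are known only up to intervals. For the makespan of $n$ jobs on $m$ unrelated machines with sequence-dependent setup times, Gao, Wang and Shi proved that $m2^n$ extreme scenarios determine the maximum regret of every schedule. This paper finds how far that number can be reduced. To determine all maximum regrets within a factor $\rho$, it suffices to keep $O(mn)\exp((\gamma+o(1))n/\rho^2)$ extreme scenarios, where $\gamma=0.1619\ldots$ and $o(1)\to0$ as $\rho\to\infty$. The constant is optimal: some two-machine instances need $\exp(\gamma n/\rho^2-1)$ scenarios. For small factors there is a threshold, since $2^{n-o(n)}$ scenarios can be necessary for every $\rho<2$ while $O(mn\,1.71^n)$ suffice for $\rho=2$. Uncertain setup times are also treated. Finally, we show that storing schedules instead of scenarios avoids the exponential cost. A set of $O(m/\varepsilon)$ reference schedules gives the factor $2+\varepsilon$, and polynomially many compact integer programs give a 2-approximate robust schedule.
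\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

A production plan usually has to be fixed before the duration of its tasks is known. Often the planner has only a lower and an upper estimate for each task, and the resources differ in which tasks they do well. The plan can then be judged by its regret, which is the time lost against the plan that would have been best in hindsight.

We study this situation for $n$ jobs on $m$ unrelated parallel machines with sequence-dependent setup times and the makespan objective. Following Gao, Wang and Shi \cite{GWS}, we call the deterministic problem UPMSS, and its min-max regret version with interval processing times RUPMSS. Their main theorem \cite[Theorem 1]{GWS} replaces the continuum of scenarios by a set of $m2^n$ extreme scenarios that contains a worst case for every schedule.

Every scenario that is kept adds a block of constraints to the robust model and requires the optimal value of an NP-hard UPMSS instance. It is therefore important to know how many are really needed. Call a set of scenarios \emph{$\rho$-sufficient} if it reveals at least a $1/\rho$ fraction of the maximum regret of every schedule. The theorem of \cite{GWS} is an upper bound for $\rho=1$. We give upper and lower bounds over the whole range of $\rho$.

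Our contributions are these.
\begin{enumerate}
\item We prove that $O(mn)\exp((\gamma+o(1))n/\rho^2)$ of the extreme scenarios form a $\rho$-sufficient set, where
\[
\gamma=\max_{0<x\le1}x\Big(\ln\frac1x-1+x\Big)=0.1619\ldots
\]
and $o(1)\to0$ as $\rho\to\infty$ (Theorem \ref{thm:main}). A lower bound with the same constant holds on two machines without setups, even when non-extreme scenarios are allowed (Theorem \ref{thm:lower}).
\item We find exactly when the base 2 in $m2^n$ can be lowered. This is impossible for every $\rho<2$, and the base $1.71$ is attained at $\rho=2$ (Theorem \ref{thm:threshold}).
\item We extend the reduction to uncertain setup times, a case left open in \cite{GWS}. Up to polynomial factors, the number of scenarios needed is still $2^{\Theta(n/\rho^2)}$ for all $\rho\ge1$ (Theorems \ref{thm:main}, \ref{thm:lower} and \ref{thm:setup}).
\item We show that comparison with $O(m/\varepsilon)$ fixed schedules determines every maximum regret within $2+\varepsilon$, whereas $2-\varepsilon$ can require exponentially many. The same method gives a 2-approximation for RUPMSS from polynomially many mixed-integer linear programs (MILPs) of polynomial size (Theorems \ref{thm:ref}--\ref{thm:uniform}).
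\end{enumerate}

Section \ref{sec:lit} discusses earlier work and Section \ref{sec:model} sets up the model. Section \ref{sec:scen} contains the bounds on the number of scenarios. Reference schedules are introduced in Section \ref{sec:ref} and turned into an algorithm in Section \ref{sec:alg}. Section \ref{sec:concl} lists what remains open.

\section{Literature Review}\label{sec:lit}

Min-max regret with interval data is best understood for linear objectives. Kasperski and Zieli\'nski \cite{KZ06} prove that an optimal solution of the mid-scenario is a 2-approximation, and Conde \cite{Conde} extends this result. Chassein and Goerigk \cite{CG15} obtain lower bounds on the optimal regret from pairs of opposite scenarios, and Gilbert and Spanjaard \cite{GS} optimize over mixtures of scenarios. Recent hardness results for linear objectives are due to Kasperski and Zieli\'nski \cite{KZ26} and to Gr\"une, Orlin and Wulf \cite{GOW}. The makespan is a maximum of linear functions, and we shall see that it behaves differently: no polynomial number of scenarios certifies any constant ratio.

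For the makespan, Xu et al.\ \cite{Xu} study identical machines with interval processing times and solve the problem by iterative relaxation (IR), which adds one worst-case scenario at a time. Feng et al.\ \cite{Feng} apply this method to a hybrid flow shop. J\'ozefczyk and Siepak \cite{JS} compare scatter search with the mid-scenario heuristic experimentally.

The closest work is that of Gao, Wang and Shi \cite{GWS}. Besides the extreme scenario theorem, they bound the regret of a schedule from below by comparing it with the incumbent. They also bound the regret of the mid-scenario solution by a multiple of its makespan, which does not compare it with the optimal regret.

Scenario reduction with approximation guarantees has been studied for explicitly listed uncertainty sets, for example by Goerigk and Khosravi \cite{GK}. Chassein and Goerigk \cite{CG16} discuss two kinds of cuts for regret problems, which fix either a scenario or only a competing solution. For the makespan, our results separate these two kinds exponentially. We know of no earlier trade-off between the number of scenarios and the accuracy of the makespan regret, and of no earlier constant-factor guarantee for RUPMSS from polynomially many compact MILPs.

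Our proofs use several classical tools. These are Cram\'er's change of measure, the Sauer--Shelah lemma \cite{Sauer,Shelah}, and the random construction of independent families of Kleitman and Spencer \cite{KS}. Theorem \ref{thm:ref} uses the midpoint comparison of \cite{KZ06} on one machine at a time.

\section{Problem Formulation}\label{sec:model}

A schedule assigns each job of $N=\{1,\dots,n\}$ to a machine of $M=\{1,\dots,m\}$ and orders the jobs on each machine. Every job is preceded by a setup that depends on the machine, the job and its predecessor. The predecessor of a first job is a dummy job 0. An \emph{operation} of machine $i$ is either the processing of a job on $i$, or the setup on $i$ for an ordered pair of jobs.

\medskip\noindent{\bf Notations}
\begin{description}
\item[$\Phi$] the set of schedules; $|\Phi|=m(m+1)\cdots(m+n-1)$;
\item[$E_i$] the operations of machine $i$; these sets are pairwise disjoint;
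\item[$\pi_i$] the operations in $E_i$ that schedule $\pi$ performs;
\item[$\underline c_e,\overline c_e$] the bounds on the duration of operation $e$, with $0\le\underline c_e\le\overline c_e$;
\item[$d_e$] the width $\overline c_e-\underline c_e$; we write $d(A)=\sum_{e\in A}d_e$, and likewise for other vectors;
\item[$S$] the set of scenarios $\prod_e[\underline c_e,\overline c_e]$; scenario $\ls$ takes every lower bound;
\item[$F_i(\pi,s)$] the total duration of $\pi_i$ under $s$, which ranges from $\lF_i(\pi)$ to $\uF_i(\pi)$;
\item[$F(\pi,s)$] the makespan $\max_iF_i(\pi,s)$; we write $\lF(\pi)=F(\pi,\ls)$;
\item[$F_*^s$] the optimal makespan under $s$; we write $\lF_*=F_*^{\ls}$;
\item[$R(\pi,s)$] the regret $F(\pi,s)-F_*^s$.
\end{description}
The problem is
\[
r^*=\min_{\pi\in\Phi}\Rm(\pi),\qquad \Rm(\pi)=\max_{s\in S}R(\pi,s).
\]

In the model of \cite{GWS} the setup times are \emph{fixed}, that is, they have width zero. We put $\nu=n$ in that case and $\nu=2n$ otherwise. Each $\pi_i$ then contains at most $\nu$ operations of positive width.

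Restricting the model to a finite nonempty set $S'\subseteq S$ gives the relaxation
\begin{equation}\label{eq:relax}
r(S')=\min_{\pi\in\Phi}\max_{s\in S'}R(\pi,s).
\end{equation}

\section{Theoretical Analysis on Worst-case Scenarios}\label{sec:scen}

We begin with the scenarios to be used and the property required of them.

\begin{definition}
For $i\in M$ and $A\subseteq E_i$, the \emph{extreme scenario} $s(i,A)$ puts the operations of $A$ at their upper bounds and all other operations at their lower bounds.
\end{definition}

\begin{definition}
A finite nonempty set $S'\subseteq S$ is \emph{$\rho$-sufficient} if $\max_{s\in S'}R(\pi,s)\ge\Rm(\pi)/\rho$ for every $\pi\in\Phi$.
\end{definition}

With fixed setups, the extreme scenarios are the at most $m2^n$ scenarios of \cite{GWS}. If $S'$ is $\rho$-sufficient, then $r(S')\ge r^*/\rho$, and every optimal solution of \eqref{eq:relax} has maximum regret at most $\rho r^*$.

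For every schedule $\sigma$ we have
\begin{equation}\label{eq:ext}
F(\sigma,s(i,A))=\max\{\uF_i(\sigma)-d(\sigma_i\setminus A),\ \lF(\sigma)\}.
\end{equation}
Define
\begin{align*}
D_i(\pi,\sigma)&=\max_{s\in S}\big(F_i(\pi,s)-F_i(\sigma,s)\big)=\uF_i(\pi)-\uF_i(\sigma)+d(\sigma_i\setminus\pi_i),\\
G_i(\pi,\sigma)&=\max_{s\in S}\big(F_i(\pi,s)-F(\sigma,s)\big),\\
g_i(\pi)&=\uF_i(\pi)-F_*^{s(i,\pi_i)}.
\end{align*}
The next lemma is the argument of \cite[Theorem 1]{GWS}, written for a pair of schedules.

\begin{lemma}\label{lem:pair}
The maximum defining $G_i(\pi,\sigma)$ is attained at $s(i,\pi_i)$. Hence
\begin{equation}\label{eq:G}
G_i(\pi,\sigma)=\min\{D_i(\pi,\sigma),\ \uF_i(\pi)-\lF(\sigma)\},
\end{equation}
$g_i(\pi)=\max_\sigma G_i(\pi,\sigma)$, and $\Rm(\pi)=\max_ig_i(\pi)$.
\end{lemma}

\begin{proof}
Lengthening an operation of $\pi_i$ increases $F_i(\pi,s)$ at least as much as $F(\sigma,s)$. Shortening any other operation leaves $F_i(\pi,s)$ unchanged and does not increase $F(\sigma,s)$. This proves the first claim, and \eqref{eq:ext} gives \eqref{eq:G}. The remaining claims follow by maximizing over $\sigma$ and $i$.
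\end{proof}

\subsection{Sample operations in inverse proportion to their widths}

Let $\varphi(x)=x(\ln(1/x)-1+x)$ on $(0,1]$. Its maximum is attained at the unique root $\kappa=0.2031\ldots$ of $\ln(1/x)=2(1-x)$ in $(0,1)$. Thus $\gamma=\varphi(\kappa)=\kappa(1-\kappa)$.

We shall reveal regret by shortening a set $Z$ of operations. The set has to contain enough of an unknown set $X$ and not too much else. The following lemma provides a small family of candidates for $Z$.

\begin{lemma}\label{lem:cover}
For every $\varepsilon>0$ there are constants $K_0$ and $C_0$ with the following property. Let $V$ be a set of at most $\nu$ elements with positive weights $d_e$, let $b>0$, and let $K\ge K_0$. Then there is a family $\mathcal Z$ of at most $C_0\nu\exp((\gamma+\varepsilon)\nu/K^2)$ subsets of $V$ such that, for every $X\subseteq V$, some $Z\in\mathcal Z$ satisfies
\begin{equation}\label{eq:cover}
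d(Z\cap X)\ge\frac{\min\{d(X),b\}}{K}\qquad\text{and}\qquad d(Z\setminus X)\le b.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\delta\in(0,1]$ with $(\gamma+\delta)(1+\delta)^6\le\gamma+\varepsilon$, and let $K_0=4/\delta$. Put
\[
\lambda=\frac{b}{(1+\delta)\nu},\qquad p_e=\frac{\lambda}{d_e},\qquad q=\frac{(1+\delta)^2}{K}\le\delta,\qquad h=\frac{(1+\delta)^6\nu}{K^2}.
\]
Under the law $\mathbb P$, let $\xi_e$, $e\in V$, be independent Poisson variables with means $p_e$, and let $Z=\{e:\xi_e\ge1\}$.

Fix $X$ and write $\theta=\min\{d(X),b\}/K$. If $X$ is empty, or contains an element of weight at least $\theta$, then the empty set or a singleton satisfies \eqref{eq:cover}. We put all these sets into $\mathcal Z$. In the remaining case there is $X'\subseteq X$ with
\[
K\theta\le d(X')\le(K+1)\theta\le(1+\delta)b.
\]
We bound from below the probability that the random set $Z$ satisfies \eqref{eq:cover}.

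Since $\mathbb E\,d(Z)\le\lambda\nu=b/(1+\delta)$, Markov's inequality gives
\begin{equation}\label{eq:markov}
\mathbb P\big(d(Z\setminus X)\le b\big)\ge\delta/2.
\end{equation}
This event is independent of $Y=d(Z\cap X')$.

Let $\mathbb Q$ be the law obtained by changing the mean of $\xi_e$ to $\max\{p_e,q\}$ for each $e\in X'$. Under $\mathbb Q$, each element of $X'$ lies in $Z$ with probability at least $1-\exp(-q)\ge q/(1+q)\ge(1+\delta)/K$. So $Y$ has mean $\mu\ge(1+\delta)\theta$. Its variance is at most $\theta\mu$, because all weights in $X'$ are below $\theta$. Since $(\mu-\theta)^2/(\theta\mu)\ge\delta^2/2$, Cantelli's inequality gives
\begin{equation}\label{eq:cantelli}
\mathbb Q(Y\ge\theta)\ge\frac{(\mu-\theta)^2}{\theta\mu+(\mu-\theta)^2}\ge\frac{\delta^2}{3}.
\end{equation}

Let $X''=\{e\in X':p_e<q\}$, and put $x_e=p_e/q$ for $e\in X''$. The log-likelihood ratio is
\[
\Lambda=\ln\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}=\sum_{e\in X''}\Big(\xi_e\ln\frac1{x_e}-q+p_e\Big).
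\]
We have $q=x_e\,q^2d_e/\lambda$ and $\sum_{e\in X'}q^2d_e/\lambda\le h$. Also $x\ln^2x\le1$ on $(0,1]$. Therefore
\[
\mathbb E_{\mathbb Q}\Lambda=\sum_{e\in X''}\frac{q^2d_e}{\lambda}\,\varphi(x_e)\le\gamma h,
\qquad
\operatorname{Var}_{\mathbb Q}\Lambda=\sum_{e\in X''}\frac{q^2d_e}{\lambda}\,x_e\ln^2x_e\le h.
\]
By Chebyshev's inequality, $\Lambda>\gamma h+\sqrt{6h}/\delta$ has $\mathbb Q$-probability at most $\delta^2/6$. Together with \eqref{eq:cantelli}, this gives
\[
\mathbb P(Y\ge\theta)=\mathbb E_{\mathbb Q}\big[\exp(-\Lambda)\mathbf 1_{Y\ge\theta}\big]\ge\frac{\delta^2}{6}\exp\big(-\gamma h-\sqrt{6h}/\delta\big).
\]
Now $\sqrt{6h}/\delta\le\delta h+3/(2\delta^3)$. Using \eqref{eq:markov}, we conclude that $Z$ satisfies \eqref{eq:cover} with probability at least
\[
\eta=\frac{\delta^3}{12}\exp\Big(-\frac{3}{2\delta^3}-(\gamma+\delta)h\Big).
\]

The law $\mathbb P$ does not depend on $X$. Draw $\lceil\nu/\eta\rceil$ independent copies of $Z$. The probability that they all fail for some remaining $X$ is at most $2^\nu\exp(-\nu)<1$. Adding a successful draw to $\mathcal Z$ proves the lemma, because $(\gamma+\delta)h\le(\gamma+\varepsilon)\nu/K^2$.
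\end{proof}

\subsection{Reduce the set of extreme scenarios}

Our main theorem applies Lemma \ref{lem:cover} to a constant number of schedules for each machine.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there are constants $\rho_0$ and $C$ such that, for all $\rho\ge\rho_0$, every instance has a $\rho$-sufficient set of at most
\[
C\,m\,\nu\,\exp\big((\gamma+\varepsilon)\nu/\rho^2\big)
\]
extreme scenarios. Here $\nu=n$ for fixed setup times and $\nu=2n$ for uncertain setup times.
\end{theorem}

\begin{proof}
Take $K_0$ and $C_0$ from Lemma \ref{lem:cover} for $\varepsilon/2$. Choose an integer $J\ge1$ and $\rho_0>3$ so large that, for all $\rho\ge\rho_0$, the number $K=(\rho-3)J/(J+1)$ satisfies
\[
K\ge K_0\qquad\text{and}\qquad(\gamma+\varepsilon/2)/K^2\le(\gamma+\varepsilon)/\rho^2.
\]
Fix a machine $i$, and write $U(\pi)=\uF_i(\pi)$ and $\tau(\pi)=g_i(\pi)/\rho$. By Lemma \ref{lem:pair}, it is enough to find scenarios among which every $\pi$ has regret at least $\tau(\pi)$, and then take the union over $i$.

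\emph{Choice of the scenarios.} First take $\ls=s(i,\emptyset)$ and $u=s(i,E_i)$, and let $U_*=F_*^u$. Call $\pi$ \emph{hidden} if its regret is less than $\tau(\pi)$ under both. A hidden schedule has $\tau(\pi)>0$ and
\[
\lF(\pi)<\lF_*+\tau(\pi),\qquad U(\pi)=F_*^{s(i,\pi_i)}+g_i(\pi)\ge\lF_*+\rho\,\tau(\pi).
\]
So $F(\pi,u)=U(\pi)$ by \eqref{eq:ext}. With $\Delta=(U_*-\lF_*)/(\rho-1)$, every hidden schedule therefore satisfies
\begin{equation}\label{eq:hidden}
U_*\le U(\pi)<U_*+\tau(\pi),\qquad \tau(\pi)<\Delta,\qquad \lF(\pi)<\lF_*+\Delta.
\end{equation}
The middle inequality follows from $\lF_*+\rho\tau(\pi)\le U(\pi)<U_*+\tau(\pi)$.

If no schedule is hidden, nothing more is needed. Otherwise cut $[U_*,U_*+\Delta)$ into $J$ equal intervals, and classify the hidden schedules by the interval containing $U(\pi)$. In each nonempty class choose a \emph{seed} $\alpha$ that maximizes
\begin{equation}\label{eq:potential}
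d(\pi_i)+g_i(\pi)-\rho\,U(\pi).
\end{equation}
Apply Lemma \ref{lem:cover} to $V=\{e\in\alpha_i:d_e>0\}$ and $b=(\rho-3)\Delta$. Take the scenario $s(i,\alpha_i)$ and the scenarios $s(i,E_i\setminus Z)$ for $Z\in\mathcal Z$. Over all machines we have taken at most
\[
1+m+mJ\Big(1+C_0\nu\exp\big((\gamma+\varepsilon)\nu/\rho^2\big)\Big)
\]
scenarios, which is within the stated bound for a suitable $C$.

\emph{Verification.} Let $\pi$ be hidden and let $\alpha$ be the seed of its class. Put
\[
\tau=\tau(\pi),\qquad\theta=\tau+U(\alpha)-U(\pi).
\]
By \eqref{eq:hidden} and the choice of classes, $0<\theta\le(1+1/J)\Delta$. Hence $K\theta\le b$.

By \eqref{eq:ext} and the definition of $g_i(\alpha)$,
\[
R(\pi,s(i,\alpha_i))\ge U(\pi)-d(\pi_i\setminus\alpha_i)-U(\alpha)+g_i(\alpha).
\]
If the right side is at least $\tau$, we are done. So assume that
\[
d(\pi_i\setminus\alpha_i)>g_i(\alpha)-\theta.
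\]
Since $\alpha$ maximizes \eqref{eq:potential} and $g_i(\pi)=\rho\tau$, we also have
\[
d(\alpha_i)-d(\pi_i)\ge\rho\,\theta-g_i(\alpha).
\]
Adding these two inequalities shows that $X=V\setminus\pi_i$ has weight $d(X)=d(\alpha_i\setminus\pi_i)>(\rho-1)\theta\ge K\theta$. Lemma \ref{lem:cover} now gives $Z\in\mathcal Z$ with $d(Z\cap X)\ge\theta$ and $d(Z\setminus X)\le b$.

Let $s=s(i,E_i\setminus Z)$. Since $Z\subseteq\alpha_i$ and $Z\cap\pi_i=Z\setminus X$, formula \eqref{eq:ext} yields
\[
F(\pi,s)\ge U(\pi)-d(Z\setminus X),\qquad F_*^s\le F(\alpha,s)=\max\{U(\alpha)-d(Z),\ \lF(\alpha)\}.
\]
Consequently
\[
R(\pi,s)\ge\min\big\{U(\pi)-U(\alpha)+d(Z\cap X),\ \ U(\pi)-b-\lF(\alpha)\big\}.
\]
The first term is at least $\tau$ by the definition of $\theta$. By \eqref{eq:hidden}, the second is at least $U_*-\lF_*-b-\Delta=\Delta>\tau$.
\end{proof}

The construction does not enumerate the extreme scenarios. Once $\lF_*$ and $U_*$ are known, each seed is found by one maximization over pairs $(\pi,\sigma)$, with $G_i(\pi,\sigma)$ in place of $g_i(\pi)$. The other scenarios are obtained by sampling.

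\subsection{A matching lower bound}

The next theorem shows that $\gamma$ is the right constant. It applies to arbitrary scenarios, and it asks only that the optimal value of \eqref{eq:relax} be accurate.

\begin{theorem}\label{thm:lower}
For every $n\ge1$ and $\rho\ge1$ there is an instance with $n$ jobs, two machines and zero setup times in which every finite nonempty $S'\subseteq S$ with $r(S')\ge r^*/\rho$ satisfies
\[
|S'|\ge\exp(\gamma n/\rho^2-1).
\]
In particular, this holds for every $\rho$-sufficient set.
\end{theorem}

\begin{proof}
For an integer $1\le k\le n/2$, let $T=n(n-k)+n-2k$. In the instance $I(n,k)$, every job has the interval $[n,n+1]$ on machine 1 and the fixed time $T/k\ge n$ on machine 2. Write the time of job $j$ on machine 1 as $n+1-z_j$, so that a scenario is a vector $z\in[0,1]^N$.

Call a schedule \emph{balanced} if the set $X$ of jobs on machine 2 has size $k$, and identify it with $X$. Its makespan is
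\begin{equation}\label{eq:balanced}
F(X,z)=T+\big(k-z(N)+z(X)\big)_+\in[T,T+k],
\end{equation}
where $y_+=\max\{y,0\}$. Any other schedule has makespan at least
\[
\min\{n(n-k+1),\ T+T/k\}\ge T+2k.
\]
It is therefore never optimal, and its regret is always at least $k$. A balanced schedule $X$ has maximum regret exactly $k$: let $z$ be the indicator of $X$, and compare with a balanced schedule disjoint from $X$. Thus $r^*=k$.

Now take $k=\lfloor\kappa n/\rho\rfloor$. If $k=0$, the asserted bound is less than 1 and there is nothing to prove. Otherwise use $I(n,k)$. Fix a scenario $z$ and put $w=(z(N)-k)_+$. By \eqref{eq:balanced}, $F_*^z\ge T+(k-z(N))_+$. Hence
\[
R(X,z)\ge k/\rho\quad\Longrightarrow\quad z(X)\ge k/\rho+w.
\]

Let $X$ be a uniformly random $k$-subset of $N$. Maclaurin's inequality states that $\mathbb E\prod_{j\in X}a_j\le(\frac1n\sum_ja_j)^k$ for positive numbers $a_j$. Apply it to $a_j=\kappa^{-z_j}\le1+(1/\kappa-1)z_j$. Since $z(N)\le k+w$ and $k/n\le\kappa/\rho$, we obtain
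\[
\mathbb E\,\kappa^{-z(X)}\le\exp\big((1-\kappa)(k+w)/\rho\big).
\]
Markov's inequality and $(1-\kappa)/\rho\le\ln(1/\kappa)$ give
\[
\mathbb P\big(R(X,z)\ge k/\rho\big)\le\exp\Big(\frac{(1-\kappa)(k+w)}{\rho}-\Big(\frac k\rho+w\Big)\ln\frac1\kappa\Big)\le\exp\Big(-\frac{\gamma k}{\kappa\rho}\Big).
\]
If $r(S')\ge k/\rho$, then every balanced schedule has regret at least $k/\rho$ under some scenario of $S'$. So $|S'|\ge\exp(\gamma k/(\kappa\rho))$. The theorem follows from $k>\kappa n/\rho-1$ and $\gamma<\kappa$.
\end{proof}

By Theorems \ref{thm:main} and \ref{thm:lower}, the best factor that polynomially many scenarios can guarantee is $\Theta(\sqrt{n/\log n})$. Theorem \ref{thm:lower} also limits the IR algorithm of \cite{Xu,GWS}, whose lower bound is $r(S')$ and which adds one scenario per iteration. It can need $\exp(\gamma n/\rho^2-1)$ iterations before its upper and lower bounds are within a factor $\rho$, however the scenarios are selected.

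\subsection{The threshold at the factor two}

We turn to small $\rho$ and ask when the base of the bound $m2^n$ can first be improved.

\begin{theorem}\label{thm:threshold}
Suppose that the setup times are fixed.

(a) For every even $n\ge4$ there is a two-machine instance in which every $\rho$-sufficient set with $\rho<2$ has at least $\binom{n-2}{n/2-1}=\Omega(2^n/\sqrt n)$ scenarios.

(b) Every instance has a 2-sufficient set of $O(mn\,1.71^n)$ extreme scenarios.
\end{theorem}

\begin{proof}
(a) Let $n=2k+2$ and $T=4k$. There is a set $B$ of $2k$ ordinary jobs, each with time $c_j\in[0,4]$ on machine 1 and time 0 on machine 2. Two further jobs $j_1$ and $j_2$ have times $(2,0)$ and $(T+1,T)$ on the two machines, respectively. On machine 2, an ordinary job needs a setup of length 1 unless it directly follows an ordinary job. All other setups are zero.

Because of $j_2$, we always have $F_*^c\ge T$. A schedule of makespan less than $T+1$ must put $j_2$ on machine 2 and all of $B$ on machine 1. So $F_*^c<T+1$ implies $c(B)<T+1$.

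For $A\subseteq B$ of size $k$, let $\pi^A$ run $A\cup\{j_1\}$ on machine 1, and $j_2$ followed by $B\setminus A$ on machine 2. Then
\[
F(\pi^A,c)=\max\{2+c(A),\ T+1\}\le T+2.
\]
If $c$ equals 4 on $A$ and 0 on $B\setminus A$, this makespan is $T+2$ and the optimum is $T$. Hence $\Rm(\pi^A)=2$, and a $\rho$-sufficient set contains a scenario $c$ with $R(\pi^A,c)>1$. Such a scenario has $F(\pi^A,c)>T+1$ and $F_*^c<T+1$. Thus $c(A)>T-1$ and $c(B)<T+1$. It follows that $c_j>3$ on $A$ and $c_j<2$ on $B\setminus A$, so different sets $A$ need different scenarios.

(b) We may assume $n\ge5$. Let $\ell=\lfloor0.227n\rfloor$ and fix a machine $i$. Identify each job with its processing operation on $i$, and let $L$ consist of $\ell$ jobs of smallest width. Take $\ls$, all $s(i,A)$ with $L\subseteq A\subseteq N$, and all $s(i,N\setminus Z)$ with $|Z|=\ell$. In this proof, call $\pi$ hidden if its regret is less than $g_i(\pi)/2$ under all these scenarios.

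Let a hidden schedule $\pi$ have job set $A$ on machine $i$. Its regret under $s(i,A\cup L)$ is at least $g_i(\pi)-d(L)$. So $d(L)>g_i(\pi)/2$, and therefore $d(Z)>g_i(\pi)/2$ for every set $Z$ of $\ell$ jobs.

Let $\pi'$ be another hidden schedule, whose job set $A'$ on machine $i$ has $|A'|=|A|$. We claim that $|A'\setminus A|<\ell$. As $|A'\setminus A|=|A\setminus A'|$, we may assume $\uF_i(\pi')\le\uF_i(\pi)$. Then
\[
\lF(\pi')-\lF_*<\tfrac12g_i(\pi')\le\tfrac12\big(\uF_i(\pi')-\lF_*\big)\le\tfrac12\big(\uF_i(\pi)-\lF_*\big),
\]
and so $\uF_i(\pi)-\lF(\pi')>\frac12(\uF_i(\pi)-\lF_*)\ge g_i(\pi)/2$. If $A'\setminus A$ contained a set $Z$ of $\ell$ jobs, comparison with $\pi'$ through \eqref{eq:ext} would give
\[
R(\pi,s(i,N\setminus Z))\ge\min\{d(Z),\ \uF_i(\pi)-\lF(\pi')\}>g_i(\pi)/2.
\]
This is impossible because $\pi$ is hidden, and the claim follows.

The Sauer--Shelah lemma \cite{Sauer,Shelah} states that if a family has more than $\sum_{j<\ell}\binom nj$ subsets of $N$, then for some $\ell$-set $Z$ its intersections with $Z$ include every subset of $Z$. In particular, one member contains $Z$ and another avoids it. By the claim, hidden schedules therefore have at most $\sum_{j<\ell}\binom nj$ job sets $A$ of each size on machine $i$. Add $s(i,A)$ for all these sets. Every hidden $\pi$ now has regret at least $g_i(\pi)$ under a chosen scenario.

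By Lemma \ref{lem:pair}, the union over $i$ is 2-sufficient. Its size is at most
\[
1+m\Big(2^{n-\ell}+(n+1)\sum_{j\le\ell}\binom nj\Big)\le1+m(n+3)2^{0.773n},
\]
since the binary entropy of $0.227$ is less than $0.773$. Finally, $2^{0.773}<1.71$.
\end{proof}

\subsection{Exact reduction with uncertain setup times}

When setup times are uncertain, the scenario $s(i,\pi_i)$ depends on the order of the jobs. Lemma \ref{lem:pair} alone can then leave more than $n!$ scenarios, but a single-exponential number is enough.

\begin{theorem}\label{thm:setup}
Every instance with interval processing and setup times has a 1-sufficient set of at most $mn8^n\lceil\ln(m+n)\rceil$ extreme scenarios.
\end{theorem}

\begin{proof}
Given $\pi$, choose $i$ and $\sigma$ with $\Rm(\pi)=G_i(\pi,\sigma)$. Suppose that $A\cap(\pi_i\cup\sigma_i)=\pi_i$. Then $s(i,A)$ agrees with $s(i,\pi_i)$ on every operation of $\pi$ and $\sigma$, so it is a worst-case scenario for $\pi$ by Lemma \ref{lem:pair}.

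The set $\pi_i\cup\sigma_i$ has at most $n$ processing operations and $2n$ setups. A uniformly random $A\subseteq E_i$ therefore has the above property with probability at least $8^{-n}$. Draw $n8^n\lceil\ln(m+n)\rceil$ sets independently for each machine. Each schedule is missed with probability at most $(m+n)^{-n}<1/|\Phi|$, so some outcome misses none.
\end{proof}

Use Theorem \ref{thm:setup} for $\rho<\rho_0$ and Theorem \ref{thm:main} for $\rho\ge\rho_0$. Together with Theorem \ref{thm:lower}, this shows that the worst-case size of a smallest $\rho$-sufficient set is $2^{\Theta(n/\rho^2)}$, up to polynomial factors, for all $\rho\ge1$.

\section{Regret Evaluation with Reference Schedules}\label{sec:ref}

Theorem \ref{thm:lower} rules out a small model with constant accuracy that is built from fixed scenarios. We now fix the competing schedules instead, and let the scenario adapt. For $\Sigma\subseteq\Phi$ put
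\[
R_{LB}(\pi,\Sigma)=\max_{\sigma\in\Sigma}\max_{i\in M}G_i(\pi,\sigma)=\max_{\sigma\in\Sigma}\max_{s\in S}\big(F(\pi,s)-F(\sigma,s)\big)\le\Rm(\pi).
\]
By \eqref{eq:G}, evaluating this bound requires no UPMSS solution. When $\Sigma$ consists of the incumbent, it is the screening bound of \cite[Section 5.1]{GWS}.

\begin{definition}
Let $\sigma^0$ be optimal under $\ls$. For $t\ge0$ and $i\in M$, consider the problem
\[
\mathit{Pair}(i,t):\quad\min_{\alpha,\beta\in\Phi}\big\{\lF_i(\alpha)+\uF_i(\alpha):\ \lF(\alpha)\le\lF_*+t,\ \ G_i(\alpha,\beta)>2t\big\}.
\]
The \emph{reference set} $\Sigma_t$ consists of $\sigma^0$ and of one optimal pair for each $i$ for which this problem is feasible.
\end{definition}

\begin{theorem}\label{thm:ref}
The set $\Sigma_t$ has at most $2m+1$ schedules. Every schedule $\pi$ with $R_{LB}(\pi,\Sigma_t)\le t$ satisfies $\Rm(\pi)\le2t$.
\end{theorem}

\begin{proof}
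The size bound is immediate. Let $R_{LB}(\pi,\Sigma_t)\le t$. Comparison with $\sigma^0$ under $\ls$ gives $\lF(\pi)\le\lF_*+t$. Suppose that $G_i(\pi,\sigma)>2t$ for some $i$ and $\sigma$. Then $(\pi,\sigma)$ is feasible for $\mathit{Pair}(i,t)$. Let $(\alpha,\beta)$ be the optimal pair placed in $\Sigma_t$.

By \eqref{eq:G}, $\uF_i(\pi)>\lF_*+2t\ge\lF(\alpha)+t$. Since $G_i(\pi,\alpha)\le t$, formula \eqref{eq:G} forces $D_i(\pi,\alpha)\le t$. By optimality of the pair,
\[
D_i(\alpha,\pi)-D_i(\pi,\alpha)=\big(\lF_i(\alpha)+\uF_i(\alpha)\big)-\big(\lF_i(\pi)+\uF_i(\pi)\big)\le0.
\]
Hence $D_i(\alpha,\pi)\le t$. The definitions of $D_i$ and $G_i$ as maxima over $S$ now give
\[
G_i(\alpha,\beta)\le D_i(\alpha,\pi)+G_i(\pi,\beta)\le2t,
\]
which contradicts the feasibility of $(\alpha,\beta)$. By Lemma \ref{lem:pair}, $\Rm(\pi)\le2t$.
\end{proof}

\section{Reference-based Bisection Algorithm}\label{sec:alg}

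For the makespan, the mid-scenario solution has no constant approximation ratio. To see this, take two jobs, two machines, zero setups and $a\ge2$. Job 1 has times $3a+1$ and $3a$ on the two machines, and job 2 has times $[2a,4a]$ and $3a+1$. The unique mid-scenario optimum puts job 2 on machine 1 and job 1 on machine 2, and its maximum regret is $a-1$. The opposite assignment has maximum regret 1.

Theorem \ref{thm:ref} restores the factor 2. Assume that the data are integers, and let $W=\sum_e\overline c_e$.

\medskip\hrule\smallskip
\noindent\emph{Reference-based Bisection Algorithm (RB)}
\smallskip\hrule
\begin{description}
\item[\normalfont\emph{Step 1.}] Solve UPMSS under $\ls$ to obtain $\sigma^0$. Set $\hat\pi\leftarrow\sigma^0$, $t^-\leftarrow-1$ and $t^+\leftarrow W$.
\item[\normalfont\emph{Step 2.}] If $t^+=t^-+1$, output $\hat\pi$ and $t^+$ and stop. Otherwise set $t\leftarrow\lfloor(t^-+t^+)/2\rfloor$.
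\item[\normalfont\emph{Step 3.}] Solve $\mathit{Pair}(i,t)$ for every $i\in M$ and form $\Sigma_t$.
\item[\normalfont\emph{Step 4.}] Look for a schedule $\pi$ with $R_{LB}(\pi,\Sigma_t)\le t$. If there is one, set $\hat\pi\leftarrow\pi$ and $t^+\leftarrow t$. Otherwise set $t^-\leftarrow t$. Return to Step 2.
\end{description}
\hrule\medskip

\begin{theorem}\label{thm:alg}
The output of RB satisfies $t^+\le r^*\le\Rm(\hat\pi)\le2t^+$. The algorithm solves at most $1+(m+1)\lceil\log_2(W+1)\rceil$ MILPs of polynomial size. For fixed $m$ and zero setup times, it can be implemented in pseudo-polynomial time.
\end{theorem}

\begin{proof}
The inequalities $t^-<r^*$ and $\Rm(\hat\pi)\le2t^+$ hold after Step 1. Step 4 preserves the first because $R_{LB}\le\Rm$, and the second by Theorem \ref{thm:ref}. By Lemma \ref{lem:pair}, $r^*$ is an integer, so $t^+\le r^*$ at termination. The bisection has at most $\lceil\log_2(W+1)\rceil$ rounds, and Appendix \ref{app} gives the MILPs.

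Without setups, each subproblem depends on its one or two schedules only through $O(m^2)$ sums over jobs, each with an integer value in $[0,W]$. Dynamic programming over the jobs lists all attainable vectors of these sums, with a witness for each, in time polynomial in $n$ and $(W+1)^{m^2}$.
\end{proof}

A few more reference sets give an estimate that is valid for all schedules at once, and the factor 2 is the limit of this method.

\begin{theorem}\label{thm:uniform}
Let $0<\varepsilon\le1$.

(a) After running RB, a further $O(m/\varepsilon)$ MILPs of polynomial size yield a set $\Sigma$ of $O(m/\varepsilon)$ schedules such that $\Rm(\pi)\le(2+\varepsilon)R_{LB}(\pi,\Sigma)$ for all $\pi$.

(b) For every even $n$ there is a two-machine instance in which every $\Sigma$ with $\Rm(\pi)\le(2-\varepsilon)R_{LB}(\pi,\Sigma)$ for all $\pi$ has at least $\exp(\varepsilon^2n/16)$ members.
\end{theorem}

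\begin{proof}
(a) Let $J=\lceil\ln6/\ln(1+\varepsilon/2)\rceil$ and $t_j=(t^+/3)(1+\varepsilon/2)^j$ for $0\le j\le J$, so that $t_J\ge2t^+$. Take $\Sigma=\{\hat\pi\}\cup\bigcup_j\Sigma_{t_j}$. Fix $\pi$ and put $y=R_{LB}(\pi,\Sigma)$, which is nonnegative because $\sigma^0\in\Sigma$. Comparison with $\hat\pi$ gives
\[
\Rm(\pi)\le y+\Rm(\hat\pi)\le y+2t^+.
\]
This settles the case $y\ge2t^+$. Otherwise $t^+>0$. If $y\le t_0$, Theorem \ref{thm:ref} would give $\Rm(\pi)\le2t^+/3<r^*$, which is impossible. So $t_{j-1}<y\le t_j$ for some $j\ge1$, and Theorem \ref{thm:ref} gives $\Rm(\pi)\le2t_j<(2+\varepsilon)y$.

(b) Use the instance $I(n,k)$ from the proof of Theorem \ref{thm:lower}, with $k=n/2$. Each balanced schedule $X$ has maximum regret $k$ and is never beaten by an unbalanced one. For balanced $X'$, formula \eqref{eq:balanced} gives $F(X,z)-F(X',z)\le|X\setminus X'|$. So every balanced $X$ needs some $X'\in\Sigma$ with
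\[
|X\setminus X'|\ge\frac{k}{2-\varepsilon}\ge\Big(\frac12+\frac\varepsilon4\Big)k.
\]
Hoeffding's inequality \cite{Hoeffding} states that a sum of $k$ values from $[0,1]$, sampled without replacement, exceeds its mean by $\eta k$ or more with probability at most $\exp(-2\eta^2k)$. For uniform $X$, the mean of $|X\setminus X'|$ is $k/2$. Hence one $X'$ serves at most a fraction $\exp(-\varepsilon^2n/16)$ of the sets $X$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The bound of $m2^n$ extreme scenarios in \cite{GWS} is optimal up to a polynomial factor for every accuracy $\rho<2$, and it can be improved exponentially for every $\rho\ge2$. As $\rho$ grows, the optimal exponent is $(\gamma+o(1))n/\rho^2$. A constant accuracy thus needs exponentially many scenarios in the worst case, whereas $O(m/\varepsilon)$ reference schedules give the accuracy $2+\varepsilon$.

Several questions remain. We have not determined the exact exponent for a fixed $\rho\ge2$. With uncertain setup times, our bounds place the asymptotic constant between $\gamma$ and $2\gamma$. Finally, the guarantee for RB assumes that its MILPs are solved exactly, and we have not tested the algorithm computationally.

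\appendix
\section{The Mixed-Integer Programs Used by RB}\label{app}

A schedule is described by binary assignment variables $y_{ij}$ and successor variables $x_{ijk}$ satisfying constraints (2)--(5) of \cite{GWS}. Subtours are excluded by the standard ordering constraints $o_k\ge o_j+1-n(1-x_{ijk})$ for $i\in M$ and distinct $j,k\in N$, with $1\le o_j\le n$. Thus each operation has an indicator variable, and $\lF_i$ and $\uF_i$ are linear in these indicators. Step 1 minimizes a common upper bound on the $\lF_i$.

For $\mathit{Pair}(i,t)$, take two copies of this description, with indicators $a_e$ for $\alpha$ and $b_e$ for $\beta$. By \eqref{eq:G} and the integrality of the data, the problem is
\begin{align*}
\min\quad&\lF_i(\alpha)+\uF_i(\alpha)\\
\text{s.t.}\quad&\lF_{i'}(\alpha)\le\lF_*+\lfloor t\rfloor,&&i'\in M,\\
&\uF_i(\alpha)-\lF_{i'}(\beta)\ge\lfloor2t\rfloor+1,&&i'\in M,\\
&\uF_i(\alpha)-\uF_i(\beta)+\textstyle\sum_{e\in E_i}d_ew_e\ge\lfloor2t\rfloor+1,\\
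&0\le w_e\le b_e,\quad w_e\le1-a_e,&&e\in E_i.
\end{align*}

In Step 4 the schedules $\sigma\in\Sigma_t$ are constants, so $D_i(\pi,\sigma)$ is affine in the indicators of $\pi$. Both terms of the minimum in \eqref{eq:G} are at most $W$. With binary variables $v_{i\sigma}$, the condition $R_{LB}(\pi,\Sigma_t)\le t$ is therefore expressed by
\[
D_i(\pi,\sigma)\le t+Wv_{i\sigma},\qquad\uF_i(\pi)-\lF(\sigma)\le t+W(1-v_{i\sigma}),\qquad i\in M,\ \sigma\in\Sigma_t.
\]

\end{document}
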